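# NEAR-OPTIMALITY OF PARAMETRIC NORMS IN NONCONVEX VECTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's vectorization of the set less order relation, restricted to $n$ parametric norms, is compared with all order preserving maps having the same number of real components. The sets are compact and lie in a prescribed parameter cone when viewed from a strict lower and a strict upper bound. Errors are measured relative to these bounds. For parameters chosen best in the parameter cone, the worst-case loss factor is determined for every order cone. It equals $m$ for polyhedral cones in $\mathbb R^m$ and for positive semidefinite $(m,m)$ matrices, and it is infinite for the nonnegative continuous functions on $[0,1]$. For convex parameter cones, the loss is bounded in terms of their projective radius alone, in every dimension. For the natural order cone in $\mathbb R^m$ and Jordan measurable parameter sets, the loss factor tends to $1$ as $n\to\infty$.

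**Keywords.** Hilbert's projective metric; Order dimension; Set optimization; Vectorization.

## 1. Introduction

Vectorization turns the comparison of two sets into the comparison of two vectors. For the set less order relation, Jahn did this with linear functionals for convex sets [1] and with parametric norms for nonconvex sets [2]. The second approach records the distances of a set from a strict lower and a strict upper bound, in one norm for each interior point of the order cone. Remarks 3.2 and 4.1 of [2] shrink the parameter set, and a computation can retain only finitely many parameters. One may then ask whether parametric norms are still the right functions to evaluate. *Can another vectorization with the same number of components be much more accurate?*

Some error is unavoidable. Zitzler et al. [3] proved that finitely many real-valued indicators cannot characterize Pareto dominance between sets; see [4] for bounds of this type for set inclusion. Eichfelder and Rocktäschel [5] obtained approximation results for a discretization of [1]. Eichfelder, Quintana and Rocktäschel [6] treated nonconvex sets by adding variables, and the two schemes are compared in [7]. These three papers analyze particular schemes. The closest question known to us is that of Karzand [8], who determines tradeoffs between accuracy and the number of *linear* scores for *vectors* ordered by a polyhedral cone.

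Here the competitors are arbitrary order preserving maps on a family of nonconvex sets. They need not be continuous or homogeneous, but they must serve the whole family and not just one optimization problem. The family consists of all compact sets that lie in a given parameter cone $K$ when viewed from either bound. Errors are multiplicative, as for approximate Pareto sets [9]. We compare the best $n$ parameters in $K$ with the best competitor having $2n$ components and obtain three answers.

- The supremum of the quotient of the two errors, over all $K$ and $n$, is exactly a geometric constant $\nu(C)\le\dim Y$ of the order cone $C\subset Y$ (Theorem 3.1). The competitors that approach this supremum search along spirals instead of rays.
- If $K$ is convex and has projective radius at most $R$, the quotient is at most $3000e^{2R}$, whatever the space and the order cone (Theorem 4.1).
- If $C=\mathbb R^m_+$ and $K$ has a Jordan measurable cross section, the quotient tends to $1$, and we find the common asymptotic value of the two errors (Theorem 5.2).

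Section 2 collects the geometric background. The sharp comparison is proved in Section 3, and convex parameter cones are treated in Section 4. Section 5 is devoted to the natural order cone and ends with a simple example.

## 2. Preliminaries

We work in the setting of [2].

**Assumption 2.1.** The real linear space $Y$ has dimension at least $2$. It is ordered by a convex cone $C$ which is pointed and algebraically closed, and whose algebraic interior $\operatorname{core}C$ is nonempty.

We write $x\le y$ for $y-x\in C$. The *parametric norm* with parameter $p\in\operatorname{core}C$ is
$$\|y\|_p:=\min\{\lambda\ge0\mid-\lambda p\le y\le\lambda p\}.$$
These norms are equivalent. In their topology, $C$ is closed and has interior $\operatorname{core}C$. For $x,y,z\in\operatorname{core}C$ and $s,t>0$, we have
$$\|x\|_y\le t\iff x\le ty,\qquad \|sx\|_{ty}=\tfrac st\|x\|_y,\qquad \|x\|_z\le\|x\|_y\|y\|_z.\tag{2.1}$$
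Let $C^*$ be the dual cone. The set $S_p:=\{\ell\in C^*\mid\ell(p)=1\}$ is weak* compact, and $\|y\|_p=\max_{\ell\in S_p}|\ell(y)|$ for all $y\in Y$ (see [10]).

*Hilbert's projective metric*
$$d(x,y):=\ln\|x\|_y+\ln\|y\|_x$$
is a metric on the rays of $\operatorname{core}C$ (see [11]). For the cones $\mathbb R^m_+$ and $\mathscr C_+[0,1]$ of nonnegative vectors and nonnegative continuous functions,
$$d(x,y)=\operatorname{osc}(\ln x-\ln y),$$
where $\ln$ acts pointwise and $\operatorname{osc}$ is the maximum minus the minimum. A two-dimensional subspace meeting $\operatorname{core}C$ cuts $C$ in a copy of $\mathbb R^2_+$. Its interior rays therefore form an isometric copy of $\mathbb R$.

**Definition 2.1.** A *cycle* is a sequence $y_0,y_1,\dots,y_k=y_0$ in $\operatorname{core}C$. Its Hilbert length and its Funk length are
$$\Lambda:=\sum_{j=1}^kd(y_{j-1},y_j)\qquad\text{and}\qquad L:=\sum_{j=1}^k\ln\|y_{j-1}\|_{y_j}.$$
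We denote by $\nu(C)$ the supremum of $\Lambda/L$ over all cycles with $L>0$.

Applying (2.1) around the cycle from $y_j$ to $y_{j-1}$ gives $d(y_{j-1},y_j)\le L$. Hence every cycle satisfies $L\ge 0$ and
$$\Lambda\le\min\{\nu(C),k\}\,L.\tag{2.2}$$
If we successively choose positive multiples $z_j$ of $y_j$ with $\|z_{j-1}\|_{z_j}=1$, then
$$z_0\le z_1\le\dots\le z_k=e^Lz_0\qquad\text{and}\qquad\Lambda=\sum_{j=1}^k\ln\|z_j\|_{z_{j-1}}.\tag{2.3}$$

The following auxiliary result covers the three standard cones of [2, Prop. 2.1].

**Proposition 2.1.** *Under Assumption 2.1, we have $2\le\nu(C)\le\dim Y$. Moreover, $\nu(C)=m$ if $C$ is a polyhedral cone in $\mathbb R^m$ or the cone $\mathscr S^m_+$ of positive semidefinite $(m,m)$ matrices, and $\nu(\mathscr C_+[0,1])=\infty$.*

*Proof.* (a) *Upper bounds.* Suppose that $\Delta:\operatorname{core}C\to(0,\infty)$ is positively homogeneous of degree $\vartheta$ and that
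$$x\le y\implies\Delta(y)\ge\|y\|_x\,\Delta(x).$$
Then (2.3) gives $\Lambda\le\ln(\Delta(z_k)/\Delta(z_0))=\vartheta L$, so $\nu(C)\le\vartheta$.

For $\mathscr S^m_+$, take $\Delta=\det$. Indeed, if $x\le y$, all eigenvalues of $x^{-1}y$ are at least $1$, and the largest is $\|y\|_x$.

For $\dim Y=m<\infty$, take $\Delta=1/V$, where
$$V(y):=\operatorname{vol}\{\ell\in C^*\mid\ell(y)\le1\}$$
is a multiple of the Koecher–Vinberg characteristic function. Given $x\le y$, choose $\ell_0\in S_x$ with $\ell_0(y)=\|y\|_x$. A line with direction $\ell_0$ meets $C^*$, if at all, in a half-line $\{\ell_1+t\ell_0\mid t\ge0\}$. The conditions $\ell(x)\le1$ and $\ell(y)\le1$ cut out $t$-intervals of lengths $(1-\ell_1(x))_+$ and $(1-\ell_1(y))_+/\|y\|_x$. Since $\ell_1(x)\le\ell_1(y)$, Fubini's theorem yields $V(x)\ge\|y\|_xV(y)$. Thus $\nu(C)\le m$.

(b) *Lower bounds.* Cycles with $k=2$ have $\Lambda=2L$, so $\nu(C)\ge2$.

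Now let $\{0\}=F_0\subsetneq\dots\subsetneq F_k=C$ be faces of $C$. Choose $c_j\in F_j\setminus F_{j-1}$ with $c_k\in\operatorname{core}C$, and fix $\lambda\in(1,2)$. Since $F_{j-1}$ is a face,
$$g_j:=2(\lambda-1)\sum_{i<j}c_i-(2-\lambda)c_j\notin C,$$
however the $c_i$ are positively scaled. As $C$ is closed, we can shrink $c_2,c_3,\dots$ successively so that $g_j+(\lambda-1)\sum_{i>j}c_i\notin C$ for all $j$. This vector equals $\lambda y_{j-1}-y_j$, where
$$y_j:=\sum_{i=1}^kc_i+\sum_{i\le j}c_i.$$
Thus $y_0\le\dots\le y_k=2y_0$ and $\|y_j\|_{y_{j-1}}>\lambda$.

Put $s:=-\sum_j\ln\|y_{j-1}\|_{y_j}\ge0$. The cycle $y_0,\dots,y_{k-1},y_0$ has $L=\ln2-s$ and $\Lambda\ge k\ln\lambda-s$. Hence $k\ln\lambda\le\nu(C)\ln2$, and $\lambda\to2$ gives $\nu(C)\ge k$.

Polyhedral cones in $\mathbb R^m$ and $\mathscr S^m_+$ have chains of faces with $k=m$. In $\mathscr C_+[0,1]$, prescribing more and more zeros produces arbitrarily long chains. □

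## 3. Comparison of Finite Vectorizations

We first fix the sets to be compared. For $u\in\operatorname{core}C$ as below, write $\mathscr B(r):=\{y\in\operatorname{core}C\mid d(y,u)\le r\}$.

**Assumption 3.1.** In addition to Assumption 2.1, bounds $\hat y_l,\hat y_u\in Y$ with $u:=\hat y_u-\hat y_l\in\operatorname{core}C$ are given. The set $K$ is a *parameter cone*, that is, $tK=K$ for all $t>0$ and
$$\mathscr B(r)\subset K\subset\mathscr B(R)\quad\text{for some }0<r\le R<\infty.$$
By $\mathscr F_K$ we denote the family of nonempty compact subsets of $\Omega_K:=(\hat y_l+K)\cap(\hat y_u-K)$.

Convexity of $K$ is not required. Every compact set lying strictly between the bounds is contained in some $\Omega_K$. Since $d(u-y,u)\le-\ln(1-\|y\|_u)$ for $y\in C$ with $\|y\|_u<1$, we have
$$\hat y_l+y,\ \hat y_u-y\in\Omega_K\quad\text{for all }y\in K\text{ with sufficiently small }\|y\|_u.\tag{3.1}$$
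So the sets may come arbitrarily close to the bounds, and our lower estimates use this.

**Definition 3.1.** For $A,B\in\mathscr F_K$ and $\varepsilon\ge0$, we write $A\preccurlyeq_s^\varepsilon B$ iff
$$e^\varepsilon(B-\hat y_l)\subset(A-\hat y_l)+C\qquad\text{and}\qquad e^\varepsilon(\hat y_u-A)\subset(\hat y_u-B)+C.$$
For $\varepsilon=0$ this is the set less order relation $\preccurlyeq_s$, and it becomes weaker as $\varepsilon$ grows. A *vectorization with $N$ components* is any map $w:\mathscr F_K\to\mathbb R^N$ such that $A\preccurlyeq_sB$ implies $w(A)\le w(B)$ componentwise. Its *error* is
$$\operatorname{err}w:=\inf\{\varepsilon\ge0\mid\forall\,A,B\in\mathscr F_K:\ w(A)\le w(B)\implies A\preccurlyeq_s^\varepsilon B\}.$$

Suppose that a set optimization problem $\min F(x)$ with values in $\mathscr F_K$ is replaced by $\min w(F(x))$. A point $x$ is then discarded in favor of $x'$ if $w(F(x'))\le w(F(x))$. The error is the best guarantee for this step that holds for all such problems.

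For increasing lower semicontinuous functions $f_1,\dots,f_n:\operatorname{core}C\to\mathbb R$, consider
$$w(A):=\Big(\min_{a\in A}f_i(a-\hat y_l),\ -\min_{a\in A}f_i(\hat y_u-a)\Big)_{i=1,\dots,n}.\tag{3.2}$$
This is a vectorization with $2n$ components. If the $f_i$ are the norms $\|\cdot\|_p$ with $p$ in a finite set $P$, it is the map of [2, Def. 3.2] restricted to $P$, and we call it $v_P$. We compare the numbers
$$\begin{aligned}
E_N(K)&:=\inf\{\operatorname{err}w\mid w\text{ is a vectorization with }N\text{ components}\},\\
J_n(K)&:=\inf\{\operatorname{err}v_P\mid P\subset K,\ 1\le|P|\le n\},\\
J_n^*(K)&:=\inf\{\operatorname{err}v_P\mid P\subset\operatorname{core}C,\ 1\le|P|\le n\}.
\end{aligned}$$
Clearly, $E_{2n+1}\le E_{2n}\le J_n^*\le J_n$.

**Lemma 3.1.** *Let Assumption 3.1 hold. Suppose that for every $b\in K$ there is an index $i$ with*
$$\forall\,a\in\operatorname{core}C:\quad f_i(a)\le f_i(b)\implies a\le e^\varepsilon b.\tag{3.3}$$
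*Then the vectorization (3.2) has error at most $\varepsilon$.*

*Proof.* Let $w(A)\le w(B)$ and $b\in B$, and take the index $i$ belonging to $b-\hat y_l$. Some $a\in A$ has $f_i(a-\hat y_l)\le f_i(b-\hat y_l)$, so $a-\hat y_l\le e^\varepsilon(b-\hat y_l)$. Likewise, for $a\in A$, the index belonging to $\hat y_u-a$ yields $b\in B$ with $\hat y_u-b\le e^\varepsilon(\hat y_u-a)$. □

The error of the parametric norms turns out to be a covering radius.

**Proposition 3.1.** *Let Assumption 3.1 hold, and let $P\subset\operatorname{core}C$ be finite and nonempty.*

*(a) We have $\operatorname{err}v_P\le\sup_{b\in K}\min_{p\in P}d(b,p)$, with equality if $P\subset K$.*

*(b) If $K$ contains more than $|P|$ points at mutual distances at least $\delta$, then $\operatorname{err}v_P\ge\delta/2$.*

*Proof.* If $\|a\|_p\le\|b\|_p$, then $a\le\|b\|_p\,p\le e^{d(b,p)}b$. So Lemma 3.1 gives the inequality in (a).

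Next, assume without loss of generality that $\hat y_l=0$, and let $\varepsilon>\operatorname{err}v_P$. We claim that for every $b\in K$ there is a $p\in P$ with
$$\|a\|_b\,\|b\|_p\le e^\varepsilon\|a\|_p\quad\text{for all }a\in K.\tag{3.4}$$
Otherwise, for some $b$ and every $p\in P$, there is an $a_p\in K$ which, after scaling, satisfies $\|a_p\|_p=\|b\|_p$ and $a_p\not\le e^\varepsilon b$. Multiply $b$ and all $a_p$ by a common small factor, so that they lie in $\Omega_K$ and below $u/2$. Put $A:=\{a_p\mid p\in P\}$ and $B:=\{b,u/2\}$. Then $v_P(A)\le v_P(B)$. For the lower distances this follows from $\|a_p\|_p=\|b\|_p$, and for the upper distances from $A\subset B-C$. But $e^\varepsilon b\notin A+C$, a contradiction.

If $P\subset K$, the choice $a=p$ in (3.4) gives $d(b,p)\le\varepsilon$, which completes (a). In (b), two of the given points, $a$ and $b$, share the same $p$. Multiplying their two inequalities (3.4) gives $d(a,b)\le2\varepsilon$. □

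We now describe what an arbitrary vectorization must do. A finite subset of $\operatorname{core}C$ is called an *$\varepsilon$-chain* iff it has an enumeration $y_1,\dots,y_k$ with $y_i\le e^\varepsilon y_j$ for all $i<j$. The next proof adapts the alternating cycle argument from the dimension theory of ordered sets (see [12]).

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $\varepsilon>E_N(K)$. Then every finite set $Z\subset K$ can be partitioned into at most $\lfloor N/2\rfloor$ $\varepsilon$-chains.*

*Proof.* Let $\hat y_l=0$, and let $w$ have $N$ components and error less than $\varepsilon$. The assertion does not change if $Z$ is multiplied by a positive number. By (3.1), we may assume that $Z\subset\Omega_K$ and that $e^\varepsilon\|z\|_u<1/2$ for all $z\in Z$. Choose $\eta>0$ with $\eta u\le z$ for all $z\in Z$, and put
$$A_z:=\{y\in Z\mid y\not\le e^\varepsilon z\}\cup\{u/2\},\qquad B_z:=\{z,(1-\eta)u\}.$$
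Since $e^\varepsilon z\notin A_z+C$, the relation $A_z\preccurlyeq_s^\varepsilon B_z$ fails. The reflection $\sigma(y):=u-y$ preserves $\Omega_K$ and reverses $\preccurlyeq_s^\varepsilon$, so $\sigma B_z\preccurlyeq_s^\varepsilon\sigma A_z$ fails too. Hence there are indices $i(z)$ and $i'(z)$ with
$$w_{i(z)}(B_z)<w_{i(z)}(A_z),\qquad w_{i'(z)}(\sigma A_z)<w_{i'(z)}(\sigma B_z).$$

For all $y,z\in Z$, we have
$$A_z\preccurlyeq_s\{u/2\}\preccurlyeq_s\sigma A_y\qquad\text{and}\qquad\sigma B_y=\{\eta u,u-y\}\preccurlyeq_sB_z.$$
If $i(z)=i'(y)=j$, we would obtain
$$w_j(A_z)\le w_j(\sigma A_y)<w_j(\sigma B_y)\le w_j(B_z)<w_j(A_z).$$
So the maps $i$ and $i'$ have disjoint ranges, and one of them takes at most $\lfloor N/2\rfloor$ values. Replacing $w$ by $A\mapsto-w(\sigma A)$ if necessary, we may assume that it is $i$.

Enumerate a class $\{z\in Z\mid i(z)=j\}$ in increasing order of $w_j(B_z)$. Suppose that $y$ precedes $z$ and $y\not\le e^\varepsilon z$. Then $y\in A_z$, so $A_z\preccurlyeq_sB_y$. This gives $w_j(A_z)\le w_j(B_y)\le w_j(B_z)$, contrary to the choice of $i(z)$. Each class is therefore an $\varepsilon$-chain. □

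The norm $\|\cdot\|_p$ finds the first point of the ray through $p$ that lies above its argument. Better vectorizations arise when the ray is replaced by an increasing spiral.

**Lemma 3.3.** *Let Assumption 2.1 hold, let $y_0,\dots,y_k$ be a cycle with $L>0$, and let $n\in\mathbb N$. There are increasing lower semicontinuous functions $f_1,\dots,f_n:\operatorname{core}C\to\mathbb R$ with the following property. If the ray through $b$ meets a line segment from some $y_{j-1}$ to $y_j$, then (3.3) holds for some $i$ with $\varepsilon=L/n$.*

*Proof.* Take the points $z_j$ of (2.3). Define $\gamma:\mathbb R\to\operatorname{core}C$ by $\gamma(j):=z_j$ for $0\le j\le k$, by affine interpolation, and by $\gamma(s+k):=e^L\gamma(s)$. This curve is continuous and increasing. The functions
$$f_i(a):=\min\{s\in\mathbb R\mid a\le e^{i\varepsilon}\gamma(s)\}$$
are finite and increasing, and their sublevel sets are closed.

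The ray through $b$ contains a point $\gamma(s_0)$. It then contains
$$e^{i\varepsilon}\gamma(s_0+jk)=e^{(i+jn)\varepsilon}\gamma(s_0)\qquad(1\le i\le n,\ j\in\mathbb Z).$$
Since $i+jn$ runs through all integers, one of these points, say $e^{i\varepsilon}\gamma(s)$, lies between $b$ and $e^\varepsilon b$. Then $f_i(b)\le s$, and $f_i(a)\le f_i(b)$ implies $a\le e^{i\varepsilon}\gamma(s)\le e^\varepsilon b$. □

**Theorem 3.1.** *Let Assumption 3.1 hold.*

*(a) For every $n\in\mathbb N$,*
$$0<J_n(K)\le\min\{\nu(C),\,n+1\}\,E_{2n+1}(K).$$

*(b) With the bounds fixed, and with suprema taken over all parameter cones $K$ and all $n\in\mathbb N$,*
$$\sup\frac{J_n(K)}{E_{2n}(K)}=\nu(C)\qquad\text{and}\qquad\frac{\nu(C)}2\le\sup\frac{J_n^*(K)}{E_{2n}(K)}\le\nu(C).$$

*Proof.* (a) Since $K$ contains infinitely many rays, Proposition 3.1(b) gives $J_n(K)>0$. Put $\mu:=\min\{\nu(C),n+1\}$, and let $\varepsilon>E_{2n+1}(K)$. Suppose that $Z\subset K$ consists of $n+1$ points at mutual distances greater than $\mu\varepsilon$. Give the arcs of the complete directed graph on $Z$ the weights
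$$c(x,y):=\ln\|x\|_y-d(x,y)/\mu.$$
By (2.2), no simple cycle has negative weight. So the usual shortest path potential exists: the least weight $g(y)$ of a path from a fixed vertex to $y$ satisfies $g(y)\le g(x)+c(x,y)$. The rescaled points $\tilde x:=e^{g(x)}x\in K$ then satisfy
$$\ln\|\tilde x\|_{\tilde y}=\ln\|x\|_y+g(x)-g(y)\ge d(x,y)/\mu>\varepsilon\qquad(x\ne y).$$
No two of them lie in a common $\varepsilon$-chain, which contradicts Lemma 3.2.

Hence a maximal set $P\subset K$ with mutual distances greater than $\mu\varepsilon$ has at most $n$ elements. By maximality and Proposition 3.1(a), $\operatorname{err}v_P\le\mu\varepsilon$.

(b) The upper bounds follow from (a). For the lower bounds, first let $\nu(C)=2$. Choose $y$ and $p$ with $d(u,p)=d(p,y)=1$ and $d(u,y)=2$. Let $K$ be the union of $\mathscr B(r)$ and the ray through $y$. Proposition 3.1 gives $J_1(K)\ge2-r$ and $E_2(K)\le\operatorname{err}v_{\{p\}}\le1+r$. Letting $r\to0$ proves the first assertion, and the second follows from $J_n^*\ge E_{2n}$.

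Now let $2<\theta<\nu(C)$, and take a cycle with $\Lambda>\theta L$. Then $k\ge3$, and $\dim Y\ge3$ by Proposition 2.1. Both lengths depend continuously on the vertices. After a small perturbation, we may therefore assume that any three of $y_1,\dots,y_k$ are linearly independent.

In the space of rays, each edge is isometric to an interval of length $d(y_{j-1},y_j)$, and two different edges share at most one ray. Delete small open neighborhoods of the shared rays and of the ray through $u$. There remain finitely many disjoint compact arcs, each contained in one edge, of total length $\Lambda'>\theta L$.

Put $\delta:=\Lambda'/n$ and $\varepsilon:=L/(n-1)$. For large $n$, the arcs have distance greater than $\delta$ from each other and from $\mathscr B(\varepsilon)$. An arc of length $\lambda$ contains more than $\lambda/\delta$ rays at mutual distances at least $\delta$. Together, the arcs thus contain $n+1$ such rays. Let $K$ be the union of these rays and $\mathscr B(\varepsilon)$.

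Any $n$ parameters in $K$ miss one of these rays, so $J_n(K)\ge\delta$ by Proposition 3.1(a). Proposition 3.1(b) gives $J_n^*(K)\ge\delta/2$. On the other hand, Lemma 3.3 provides $n-1$ functions satisfying (3.3) on the selected rays, and $\|\cdot\|_u$ satisfies it on $\mathscr B(\varepsilon)$. So $E_{2n}(K)\le\varepsilon$ by Lemma 3.1. Since $\delta/\varepsilon\to\Lambda'/L>\theta$ as $n\to\infty$, the proof is complete. □

## 4. Convex Parameter Cones

The parameter cones in the preceding proof are far from convex. We show that convexity removes all dependence on the dimension and on the order cone. The first step concerns chains in $\mathbb R^m_+$.

**Lemma 4.1.** *Let $\varepsilon>0$, and let $y^1,\dots,y^k$ be an $\varepsilon$-chain for the cone $\mathbb R^m_+$ such that the coordinates of each $y^j$ have product $1$.*

*(a) The chain lies in a closed $d$-ball of radius $m\varepsilon/2$.*

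*(b) If its mutual distances exceed $3\varepsilon$, then $k\le m$.*

*Proof.* Put $x^j:=\ln y^j$, and let $z^j$ be the componentwise maximum of $x^1,\dots,x^j$. With $\mathbf 1:=(1,\dots,1)$, we have
$$z^1\le\dots\le z^k\qquad\text{and}\qquad x^j\le z^j\le x^j+\varepsilon\mathbf 1.$$
The coordinate sum of $z^1$ is $0$, and that of $z^k$ lies in $[0,m\varepsilon]$.

(a) The increasing polygonal path through $z^1,\dots,z^k,z^k+\varepsilon\mathbf 1$ contains a point $z$ with coordinate sum $m\varepsilon/2$. It is comparable with every $z^j$. Hence, for each $j$, one of the vectors $z-x^j$ and $x^j+\varepsilon\mathbf 1-z$ is nonnegative. Both have coordinate sum $m\varepsilon/2$, so $\operatorname{osc}(x^j-z)\le m\varepsilon/2$.

(b) The vector $x^{j+1}-x^j\ge-\varepsilon\mathbf 1$ has oscillation greater than $3\varepsilon$, so one of its coordinates exceeds $2\varepsilon$. The same coordinate of $z^{j+1}-z^j\ge0$ exceeds $\varepsilon$. Summation gives $(k-1)\varepsilon<m\varepsilon$. □

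Part (b) loses a factor equal to the number of coordinates. The next lemma shows that, for convex sets, this factor can be traded for a constant change of scale. Its final step is the injection that proves Ruzsa's triangle inequality (see [13]). For a function $h$ and a finite set $T$, we write $|h|_T:=\max_{s\in T}|h(s)|$.

**Lemma 4.2.** *Let $Q$ be a nonempty convex set of continuous real functions on a compact space $S$, and let $s_0\in S$, $\delta>0$ and $n\in\mathbb N$. Suppose that, for every finite $T\subset S$ containing $s_0$, each subset of $Q$ with mutual $|\cdot|_T$-distances greater than $\delta$ has at most $n|T|$ elements. Then $Q$ is covered by at most $n$ closed maximum norm balls of radius $500\delta$ with centers in $Q$.*

*Proof.* Put $D:=500\delta$. If the assertion fails, there is a set $Z\subset Q$ of $n+1$ functions with mutual maximum norm distances greater than $D$. The set $Q-Q$ is convex and contains $0$, so it contains
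$$G:=\Big\{\frac{D\,(z-z')}{\|z-z'\|_\infty}\ \Big|\ z,z'\in Z,\ z\ne z'\Big\}.$$

(a) *Choice of $T$.* Start with $T=\{s_0\}$ and $H=\{0\}$. As long as some $h\in G$ has $|h|_T<D/2$, add $h$ to $H$ and add a point $s$ with $|h(s)|=D$ to $T$. This procedure stops because $G$ is finite. At the end, $|H|=|T|=:m$.

All distances below refer to the final seminorm $|\cdot|_T$. The elements of $H$ have seminorm at most $D$. Their mutual distances are at least $D/2$: at the point added with $h$, the function $h$ has modulus $D$, whereas $0$ and all later elements have modulus less than $D/2$. The elements of $Z$ also have mutual distances at least $D/2$, because $|h|_T\ge D/2$ for all $h\in G$.

(b) *A large separated subset of $Q-Q$.* Fix $z_0\in Z$, and consider
$$g:=\tfrac1{31}\big(25(z-z_0)+5h+h'\big)\in Q-Q\qquad(z\in Z,\ h,h'\in H).$$
Take two different triples $(z,h,h')$. According as they first differ in the first, second or third entry, the corresponding functions $g$ have distance at least
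$$\frac{25/2-10-2}{31}\,D,\qquad\frac{5/2-2}{31}\,D\qquad\text{or}\qquad\frac{1/2}{31}\,D.$$
Each of these numbers equals $D/62>8\delta$. We thus have $(n+1)m^2$ functions $g$ with mutual distances greater than $8\delta$. For each of them, fix $a_g,b_g\in Q$ with $g=a_g-b_g$.

(c) *Counting.* Let $W\subset Q$ be a maximal set with mutual distances greater than $\delta$. Then $|W|\le nm$, and there is a map $\omega:Q\to W$ with $|q-\omega(q)|_T\le\delta$ for all $q\in Q$. By convexity, the map
$$(g,z')\mapsto\Big(\omega\big(\tfrac12(a_g+z')\big),\ \omega\big(\tfrac12(b_g+z')\big)\Big)\in W\times W\qquad(z'\in Z)$$
is well defined. The two midpoints differ by $g/2$. So, if $(g,z')$ and $(\tilde g,\tilde z')$ have the same image, then $|g-\tilde g|_T\le8\delta$, whence $g=\tilde g$. The first component now gives $|z'-\tilde z'|_T\le4\delta$, whence $z'=\tilde z'$. The map is injective, and we arrive at the contradiction $(n+1)^2m^2\le n^2m^2$. □

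**Theorem 4.1.** *Let Assumption 3.1 hold, and let $n\in\mathbb N$.*

*(a) If $K$ is convex, then*
$$J_n(K)\le3000\,e^{2R}\,E_{2n+1}(K).$$

*(b) If $C=\mathbb R^m_+$ or $C=\mathscr C_+[0,1]$, and if $\{\ln y\mid y\in K\}$ is convex, then*
$$J_n(K)\le3000\,E_{2n+1}(K).$$

*Proof.* We regard the elements of $Y$ as continuous functions on a compact space $S$. In (a) we take $S:=S_u$, so that the maximum norm is $\|\cdot\|_u$. In (b) we take $S:=\{1,\dots,m\}$ or $S:=[0,1]$. Fix $s_0\in S$ and $\varepsilon>E_{2n+1}(K)$, and put $K_0:=\{y\in K\mid y(s_0)=1\}$.

Let $T\subset S$ be finite with $s_0\in T$. We claim that every finite $Z\subset K_0$ with
$$|\ln x-\ln y|_T>3\varepsilon\quad\text{for all different }x,y\in Z\tag{4.1}$$
has at most $n|T|$ elements. Since $\ln x-\ln y$ vanishes at $s_0$, the restrictions to $T$ have mutual Hilbert distances greater than $3\varepsilon$ in $\mathbb R^{|T|}_+$. Rescale each element of $Z$ so that its values on $T$ have product $1$. By Lemma 3.2, the rescaled set splits into at most $n$ $\varepsilon$-chains. Their restrictions to $T$ are again $\varepsilon$-chains, and each has at most $|T|$ elements by Lemma 4.1(b). This proves the claim.

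(a) The set $K_0$ is convex. Every $y\in K_0$ satisfies $u/\|u\|_y\le y\le\|y\|_u\,u$. Together with $y(s_0)=1$ and $d(y,u)\le R$, this gives $e^{-R}u\le y\le e^Ru$. For $x,y\in K_0$, it follows that
$$|\ln x-\ln y|_T\ge e^{-R}|x-y|_T\qquad\text{and}\qquad x\le\big(1+e^R\|x-y\|_u\big)\,y.$$
By the first inequality and the claim, Lemma 4.2 applies to $Q:=K_0$ with $\delta:=3e^R\varepsilon$. By the second, $d(x,y)\le2e^R\|x-y\|_u$. So $K$ is covered by at most $n$ $d$-balls of radius $2e^R\cdot500\delta=3000e^{2R}\varepsilon$ with centers in $K$. Now apply Proposition 3.1(a).

(b) By the claim, Lemma 4.2 applies to the convex set $Q:=\{\ln y\mid y\in K_0\}$ with $\delta:=3\varepsilon$. Since $d(x,y)\le2\|\ln x-\ln y\|_\infty$, Proposition 3.1(a) gives $J_n(K)\le3000\varepsilon$. □

**Remark 4.1.** Section 4 of [2] uses the parameter set $\{y\in\mathbb R^m\mid y_i\ge\eta\text{ for all }i,\ \sum_iy_i=1\}$ with some $\eta>0$. It generates a parameter cone whenever $u_i>\eta\sum_ju_j$ for all $i$. In the coordinates $x=\ln y$, this cone is given by the convex inequalities $\ln\sum_je^{x_j}-x_i\le-\ln\eta$. Thus Theorem 4.1(b) applies, uniformly in $m$ and $\eta$.

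## 5. The Natural Order Cone in Finite Dimensions

For $C=\mathbb R^m_+$, we can also determine the loss exactly when parameters outside $K$ are admitted.

**Theorem 5.1.** *Let Assumption 3.1 hold with $C=\mathbb R^m_+$. Then*
$$J_n^*(K)\le\frac m2\,E_{2n+1}(K)\quad\text{for all }n\in\mathbb N,$$
*and no smaller factor is valid for all $K$ and $n$. In particular, $J_n^*(K)=E_{2n}(K)=E_{2n+1}(K)$ for $m=2$.*

*Proof.* Let $\varepsilon>E_{2n+1}(K)$. Rescale the points of a finite subset of $K$ to have coordinate product $1$. By Lemmas 3.2 and 4.1(a), this subset is covered by $n$ closed $d$-balls of radius $m\varepsilon/2$. The centers can be taken in the compact set
$$M:=\Big\{p\in\mathscr B(R+m\varepsilon/2)\ \Big|\ \sum_ip_i=1\Big\}.$$
So the closed sets $\{(p^1,\dots,p^n)\in M^n\mid\min_jd(y,p^j)\le m\varepsilon/2\}$ with $y\in K$ have the finite intersection property. A common element and Proposition 3.1(a) give $J_n^*(K)\le m\varepsilon/2$. Sharpness follows from Theorem 3.1(b) and Proposition 2.1. □

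For a fixed regular parameter cone, the loss disappears in the limit. Put $\pi(x):=(x_1-x_m,\dots,x_{m-1}-x_m)$ for $x\in\mathbb R^m$.

**Theorem 5.2.** *Let Assumption 3.1 hold with $C=\mathbb R^m_+$, and let $Q:=\{\pi(\ln y)\mid y\in K\}\subset\mathbb R^{m-1}$ be Jordan measurable. Put*
$$\varepsilon_n:=\Big(\frac{\operatorname{vol}Q}{m\,n}\Big)^{1/(m-1)}.$$
*Then $E_{2n+1}(K)\ge\varepsilon_n$ for every $n\in\mathbb N$, and $J_n(K)/\varepsilon_n\to1$ as $n\to\infty$.*

*Proof.* We use the root lattice $\Gamma:=\{z\in\mathbb Z^m\mid\sum_iz_i=0\}$. The map $\pi$ sends it bijectively onto the lattice of all vectors in $\mathbb Z^{m-1}$ whose coordinate sum is divisible by $m$. This lattice has covolume $m$.

(a) Let $E_{2n+1}(K)<\varepsilon<\delta$. By averaging over translations, some set $x+\delta\Gamma$ has at least $\operatorname{vol}Q/(m\delta^{m-1})$ points whose images under $\pi$ lie in $Q$. Their componentwise exponentials belong to $K$. For different $z,z'\in\Gamma$, some coordinate of $z-z'$ is at least $1$. Hence no two of these exponentials lie in a common $\varepsilon$-chain. Lemma 3.2 gives $\operatorname{vol}Q/(m\delta^{m-1})\le n$, that is, $\delta\ge\varepsilon_n$.

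(b) Equip $\mathbb R^{m-1}$ with the norm $\pi(x)\mapsto\operatorname{osc}x$, which represents $d$. Given $x\in\mathbb R^m$, let $z$ be a point of $\Gamma$ nearest to $x$ in the Euclidean norm. Increasing $z_i$ by $1$ and decreasing $z_j$ by $1$ cannot reduce the distance, so $(x-z)_i-(x-z)_j\le1$. Thus the closed balls of radius $\delta$ about the points of $\delta\pi(\Gamma)$ cover $\mathbb R^{m-1}$.

Select all points of $\delta\pi(\Gamma)$ in $Q$. By Jordan measurability, their number is $(1+o(1))\operatorname{vol}Q/(m\delta^{m-1})$ as $\delta\to0$. Every point of $Q$ not covered by their balls is within distance $\delta$ of the boundary $\partial Q$. Among these points, select a maximal set with mutual distances greater than $\delta$. The balls of radius $\delta/2$ about its elements are disjoint and lie in the $2\delta$-neighborhood of the compact null set $\partial Q$. So it has $o(\delta^{1-m})$ elements.

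The selected points together have covering radius at most $\delta$ in $Q$. For fixed $\theta>1$ and $\delta:=\theta\varepsilon_n$, their number is at most $n$ once $n$ is large. Proposition 3.1(a) then gives $J_n(K)\le\theta\varepsilon_n$, while $J_n(K)\ge\varepsilon_n$ by (a). □

We close with two parameter cones of the same radius that behave very differently.

**Example 5.1.** Let $C=\mathbb R^m_+$ with $m\ge3$, let $\hat y_l=0$ and $\hat y_u=\mathbf 1$, and let $R>0$.

(a) Let $K:=\mathscr B(R)$, the cone of positive vectors whose coordinate ratios are at most $e^R$. Splitting $Q$ according to the smallest coordinate gives $m$ unimodular images of $[0,R]^{m-1}$, so $\operatorname{vol}Q=mR^{m-1}$. By Theorem 5.2, every vectorization with error at most $\varepsilon$ needs at least
$$2\,(R/\varepsilon)^{m-1}$$
components, and parametric norms attain this number asymptotically as $\varepsilon\to0$. For $m=3$, $e^R=10$ and $e^\varepsilon=1.01$, more than $10^5$ components are necessary.

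(b) For $0\le j<m$, let $y^j$ have its first $j$ coordinates equal to $e^R$ and the others equal to $1$. These $m$ points have mutual distances $R$, and the cycle $y^0,\dots,y^{m-1},y^0$ has $L=R$. Let $K$ be the union of their rays and $\mathscr B(r)$, where $0<r<R$. Then $J_{m-1}(K)\ge R-r$ by Proposition 3.1(a).

Lemma 3.3 yields $m-1$ functions that satisfy (3.3) on all $m$ rays with $\varepsilon=R/(m-1)$. Since $b\le\|b\|_u\,u\le e^rb$ for $b\in\mathscr B(r)$, they satisfy it on $K$ with $\varepsilon=R/(m-1)+r$. Hence
$$\frac{J_{m-1}(K)}{E_{2(m-1)}(K)}\ge\frac{R-r}{R/(m-1)+r}\longrightarrow m-1\qquad(r\to0).$$
So convexity cannot be omitted in Theorem 4.1, however small $R$ is. Moreover, the term $n+1$ in Theorem 3.1(a) cannot be replaced by a number less than $n$.

## Conclusion

For relative errors on the families $\mathscr F_K$, well chosen parametric norms can be outperformed only to a limited extent. The sharp factor is $\nu(C)$ for arbitrary parameter cones. It is bounded independently of the dimension for convex parameter cones of a given radius, and it tends to $1$ for the natural order cone with a fixed Jordan measurable parameter set. Two points remain open. We do not know whether the dependence on $R$ in Theorem 4.1(a) is necessary. For parameters outside $K$ and a general order cone, we have located the sharp factor only between $\nu(C)/2$ and $\nu(C)$.
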